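# SMALL BALL EXPANSIONS OF ALL ORDERS AND THE REGULARITY INDEX OF MEASURES WITH THIN SUPPORT

Claude

*Autonomous unpublished manuscript*

For a smooth density on a smooth $m$-dimensional submanifold of $\mathbb R^d$, the probability of a ball of radius $\delta$ is $\delta^m$ times an asymptotic series in even powers of $\delta$. We prove converses of every order on sets where the leading coefficient is positive and the support is thin, that is, has an $m$-dimensional tangent plane. On such a set, an even expansion with remainder $O(\delta^\alpha)$, $\alpha$ not an even integer, makes the measure a countable sum of pieces of $C^{\alpha/2}$ densities on $C^{1+\alpha/2}$ submanifolds. An even expansion to all orders gives $C^\infty$ pieces. Moreover, the regularity index is an even integer at almost every point of the set where it exists. Both results fail without thinness.

*Keywords:* regularity index, small ball probability, rectifiability, heat equation

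*Classification:* 62G05, 28A75

## 1. INTRODUCTION

The regularity index of Beirlant, Berlinet and Biau [2] is the exponent of the second term in the expansion of a small ball probability. It governs the limit laws of nearest neighbour density estimators [3]. Berlinet and Servien [4] showed that it can be estimated under a purely pointwise hypothesis, without absolute continuity. These authors read a large index as a sign of smoothness. This raises two questions. How much smoothness does a pointwise expansion really force? Which values can the index take at a typical observation?

For singular measures, such as those carried by a surface, the first order versions of these questions are classical. Suppose that the probability of a ball is almost everywhere equivalent to a positive multiple of $\delta^m$. Then $m$ is an integer (Marstrand [10]) and the measure is carried by countably many $C^1$ submanifolds (Preiss [13]; see also [12, 18]). David, Kenig and Toro [6] and Preiss, Tolsa and Toro [14] obtained $C^{1,\beta}$ regularity from a Hölder rate that holds uniformly on the support. The criteria for higher order rectifiability in [7, 15] start from geometric information, namely closeness to planes or to polynomial graphs.

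We prove analogues of the theorems of Preiss and Marstrand for every term of the expansion, under a thinness condition on the support. No uniformity is required. The condition is void when $m=d$. It holds at almost every relevant point for doubling measures, and under the lower bound on ball probabilities that is usual in set estimation. In general it cannot be removed.

Section 2 contains the notation and the results that we use. The theorems are stated in Section 3 and proved in Section 4. Section 5 gives examples and counterexamples.

## 2. NOTATION AND FORMER RESULTS

Let $\mu$ be a probability measure on $\mathbb R^d$ with support $S$, and let $m\in\{1,\dots,d\}$. We write $B_\delta(x)$ for the open Euclidean ball, $B_R=B_R(0)$, $V_m$ for the volume of the unit ball of $\mathbb R^m$, and $\mathcal H^m$ for the normalized Hausdorff measure. For non-integer $\gamma>0$, $C^\gamma$ is the usual Hölder class. Set
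$$\varphi_\delta(x)=\frac{\mu(B_\delta(x))}{V_m\delta^m}.$$
The measure has *regularity index* $\alpha_x>0$ at $x$ if
$$\varphi_\delta(x)=\ell(x)+C_x\delta^{\alpha_x}+o(\delta^{\alpha_x}),\qquad 0<\ell(x)<\infty,\quad C_x\ne0. \tag{1}$$
For $m=d$ this is the definition of [2], except that we exclude the $\mu$-null set where $\ell=0$.

We say that $\mu$ has an *even expansion of order* $\alpha>0$ at $x$ if
$$\varphi_\delta(x)=\ell(x)+\sum_{0<2i<\alpha}c_i(x)\delta^{2i}+r(x,\delta),\qquad 0<\ell(x)<\infty,\quad r(x,\delta)=O(\delta^\alpha). \tag{2}$$
Thus (1) implies (2) for all $\alpha\le\alpha_x$. The expansion is *uniform* on a set if $\ell$, $1/\ell$, the $c_i$ and $\sup_{\delta\le1}\delta^{-\alpha}|r(\cdot,\delta)|$ are bounded there.

A positive smooth density on a compact smooth $m$-submanifold without boundary has uniform even expansions of all orders. Indeed, the Morse lemma with parameters writes $\mu(B_\delta(x))$ as the integral of a smooth function over a ball of radius $\delta$ in $\mathbb R^m$. See [8] for the first coefficient in the case of the volume measure.

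**Definition.** The support is *thin* at $x$ if there is an affine $m$-plane $T$ through $x$ such that $\operatorname{dist}(y,T)=o(|y-x|)$ as $y\to x$ in $S$.

We use the theorem of Preiss in the following form, which includes standard facts on rectifiable sets [11].

**Theorem 2.1.** ([13]) Let $A$ be a Borel set on which $\ell=\lim_{\delta\to0}\varphi_\delta$ exists and is positive and finite. Then $\mu$-almost all of $A$ is covered by countably many compact sets $E\subset A$, each contained in a $C^1$ submanifold of dimension $m$ and satisfying $\mu|_E=\ell\,\mathcal H^m|_E$.

In this situation the support is thin at $\mu$-almost every point of $A$ in each of the following cases:

- $S$ lies in a $C^1$ submanifold of dimension $m$, for instance when $m=d$;
- $\mu(B_\delta(y))\ge a\delta^m$ for some $a>0$, all $y\in S$ and all $\delta\le1$;
- $\mu$ is doubling on $S$.

The first case is clear. For the others, note that at almost every $x\in A$ the part of $B_{2\delta}(x)$ at distance more than $\varepsilon\delta$ from the tangent plane has mass $o(\delta^m)$. A point of $S\cap B_\delta(x)$ at distance more than $2\varepsilon\delta$ from that plane would contradict this.

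The next result is needed only for Theorem 3.3.

**Theorem 2.2.** ([14]) Let $m<d$ and let $S$ be compact. Suppose that for some $a>0$,
$$\left|\frac{\mu(B_{\tau\delta}(x))}{\mu(B_\delta(x))}-\tau^m\right|\le C\delta^a\qquad(x\in S,\ \tfrac12\le\tau\le1,\ 0<\delta\le1).$$
Then, for some $\beta>0$, $S$ is an $m$-dimensional $C^{1+\beta}$ submanifold outside a closed $\mathcal H^m$-null set. This set is empty if $m\le2$.

## 3. SMOOTHNESS AND THE VALUES OF THE INDEX

**Theorem 3.1. (Smoothness)** Let $\alpha>0$ not be an even integer. Let $A$ be a Borel set at each point of which the support is thin and $\mu$ has an even expansion of order $\alpha$. Then, up to a $\mu$-null set, $A$ is a countable disjoint union of compact sets $F_i$ such that
$$F_i\subset M_i,\qquad \mu|_{F_i}=\ell_i\,\mathcal H^m|_{F_i},$$
where $M_i$ is an $m$-dimensional $C^{1+\alpha/2}$ submanifold and $\ell_i\in C^{\alpha/2}(M_i)$. If $\mu$ has even expansions of all orders on $A$, then $M_i$ and $\ell_i$ can be taken $C^\infty$.

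When $\alpha$ is an even integer the theorem applies to every smaller order. We do not claim that the exponents are optimal.

**Theorem 3.2. (Evenness)** Let $A$ be the set of points $x$ at which the support is thin and (2) holds for some $\alpha=\alpha(x)$ that is not an even integer, with
$$r(x,\delta)=C_x\delta^{\alpha(x)}+o(\delta^{\alpha(x)}),\qquad C_x\ne0. \tag{3}$$
Then $\mu(A)=0$. In particular, the regularity index is an even integer at $\mu$-almost every point where it exists and the support is thin.

For uniform expansions no thinness assumption is needed.

**Theorem 3.3. (Uniform expansions)** Let $m<d$, let $S$ be compact, and suppose that $\mu$ has a uniform even expansion of order $\alpha$ on $S$, where $\alpha$ is not an even integer. Then, outside a closed $\mathcal H^m$-null set which is empty if $m\le2$, the support is a $C^{1+\alpha/2}$ submanifold on which $\mu$ has a locally $C^{\alpha/2}$ density.

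Consequently, for $m\le2$ and $m<d$, a compactly supported probability measure has uniform even expansions of all orders on its support if and only if it has a positive $C^\infty$ density on a compact $C^\infty$ submanifold of dimension $m$ without boundary.

**Remark.** Replace $d$ by $m$ in the empirical estimator of [4], take $\delta_n=1/\ln n$, and round the result to the nearest even integer. At $\mu$-almost every thin point satisfying (1), this estimator is almost surely *equal* to $\alpha_x$ for all large $n$. Indeed, it depends only on the distances to $x$. Hence Theorem 3.2 of [4] applies, through the radial measure on $\mathbb R^m$ with the same law of distances.

## 4. PROOFS

We argue by blow-up, choosing the scales as in Simon [16] and using Gaussian averages as in [13]. Ball probabilities detect the deviation of the support from a polynomial graph through a quadratic term. Beyond order two, this term is hidden by linear terms that may be much larger. The main point is that the linear terms are annihilated by a power of the heat operator, whereas the quadratic term is not.

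### 4.1. Two lemmas on the heat operator

Put $g_t(z)=(4\pi t)^{-m/2}e^{-|z|^2/4t}$ for $z$ in $\mathbb R^m$ or $\mathbb R^d$. Let $H_t$ be convolution with $g_t$ on $\mathbb R^m$. A smooth function $W(\xi,t)$, $\xi\in\mathbb R^m$, is *polycaloric of order* $N$ if $(\partial_t-\Delta)^NW=0$. Differentiation preserves this property, and multiplication by $t$ or $\xi_i$ raises the order by at most one. Set
$$\Omega(\xi,t)=(1+|\xi|)^2/t .$$

The first lemma is in the spirit of observability from measurable sets [1].

**Lemma 4.1.** There is $\eta=\eta(m)>0$ with the following property. Let $G\subset\mathbb R^m$ be measurable, with $|B_R\setminus G|\le\eta R^m$ for all $R\ge1$. Let $W$ be polycaloric of order $N$ for $t>0$, with $|W|\le e^{\Lambda\Omega}$ on $\mathbb R^m\times(0,1]$ for some finite $\Lambda$. If $|W|\le e^{a\Omega}$ on $G\times(0,1]$, where $a\ge0$, then $W$ and each of its derivatives are bounded by $e^{C\Omega}$ on $\mathbb R^m\times(0,1]$. The constant $C$ depends on $m$, $N$, $a$ and the derivative, but not on $\Lambda$.

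*Proof of Lemma 4.1.* Take the least admissible $\Lambda\ge0$. Fix $(\xi,t)$ and put $R=1+|\xi|$, $\Omega=R^2/t$. Let $\chi(y,\tau)$ be the product of two standard cutoffs. The first equals $1$ for $|y-\xi|\le10R$ and $0$ for $|y-\xi|\ge11R$. The second equals $0$ for $\tau\le t/2$ and $1$ for $\tau\ge3t/4$.

The operator $(\partial_t-\Delta)^N$ has the fundamental solution $t^{N-1}g_t/(N-1)!$. Apply it to $(\partial_t-\Delta)^N(\chi W)$ and integrate by parts. For $|z-\xi|\le2R$ we get
$$W(z,t)=\iint_{\tau<t}W(y,\tau)\,\mathcal K(z,t,y,\tau)\,dy\,d\tau. \tag{4}$$
Each term of $\mathcal K$ is a derivative of $\chi$ of positive order times a derivative of the fundamental solution at $(z-y,t-\tau)$. On the support of $\mathcal K$, either $t-\tau\ge t/4$ or $|y-\xi|\ge10R$, and $\Omega(y,\tau)\le288\,\Omega$. For complex $z$,
$$|g_\tau(z)|=(4\pi\tau)^{-m/2}e^{(|\operatorname{Im}z|^2-|\operatorname{Re}z|^2)/4\tau}.$$
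Hence (4) extends $W(\cdot,t)$ holomorphically to the complex ball $|z-\xi|\le2R$, with the bound $e^{(288\Lambda+C_N)\Omega}$.

By polar coordinates there is a unit vector $v$ such that $\xi+zRv\in G$ for all $z\in[-1,1]$ outside a set of measure at most $\eta'=C_m\eta^{1/m}$. The function
$$h(z)=\frac{\log|W(\xi+zRv,t)|-4a\Omega}{(288\Lambda+C_N)\Omega}$$
is subharmonic and at most $1$ for $|z|<2$. It is nonpositive on $[-1,1]$ outside that set. Comparison with harmonic measure in the two half discs gives $h(z)\le C|z|+\eta'/|\operatorname{Im}z|$ for $|z|<1$. Averaging over $|z|=\sqrt{\eta'}$, and using $h\le1$ near the real axis, we obtain
$$h(0)\le C\sqrt{\eta'}\log(1/\eta')\le1/576$$
if $\eta$ is small. Since $(\xi,t)$ was arbitrary, $\Lambda\le4a+\Lambda/2+C_N$. This bounds $W$. The derivatives are bounded by differentiating (4). □

Formula (4) also shows that polycaloric functions on $\mathbb R^m\times(0,1)$ are real analytic in $\xi$.

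The second lemma is a Liouville theorem. Its second step adapts the use of analyticity by Kirchheim and Preiss [9].

**Lemma 4.2.** Let $u:\mathbb R^m\to\mathbb R^{d-m}$ and $h:\mathbb R^m\to\mathbb R$ be measurable. Let $\sigma$ be a measure such that $\sigma(B_R)$ grows at most polynomially and
$$|u|^2d\xi\le h\,d\xi\le\sigma.$$
Let $J\ge1$ be an integer, $\beta\in(-J,0)$ a non-integer, $c\in L^1_{\rm loc}$, and $W$ polycaloric. Suppose that for almost every $\xi$ and all $t\in(0,1)$,
$$\partial_t^J\left(\frac{H_t\sigma-2u\cdot H_tu+h}{t}\right)=W+c\,t^\beta. \tag{5}$$
Then $\sigma=h\,d\xi=|u|^2d\xi$, $c=0$, and $u$ is a polynomial.

*Proof of Lemma 4.2.* Let $X$ be the numerator in (5) and $N$ the order of $W$.

*Step 1.* As $t\to0$ we have $H_tu\to u$ and, for $i\ge1$, $t^i\partial_t^iH_tu\to0$ in $L^2_{\rm loc}$. Therefore $X\to\sigma-2|u|^2+h$ and $t^i\partial_t^iX\to0$ as distributions. Apply $t^{J+N+1}(\partial_t-\Delta)^N$ to (5) and let $t\to0$. The right side tends to $0$. The left side tends to a nonzero multiple of $\sigma-2|u|^2+h$. Hence $\sigma=h\,d\xi=|u|^2d\xi$.

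*Step 2.* Since $(t\partial_t+J+1)\partial_t^J(X/t)=\partial_t^{J+1}X$, equation (5) gives
$$u\cdot\partial_t^{J+1}H_tu=W_1-\tfrac12(\beta+J+1)\,c\,t^\beta \tag{6}$$
with $W_1$ polycaloric. Put $A=(t\partial_t-\beta)\partial_t^{J+1}H_tu$. Then $A$ and $u\cdot A$ are polycaloric, hence analytic in $\xi$.

Let $\mathcal V(\xi)$ be the span of the vectors $A(\xi,t)$, $0<t<1$. Choose times that give a basis at a point where the dimension is maximal. By analyticity they give a basis on an open set $O$ whose complement is null. On $O$ the orthogonal projection $\Pi$ onto $\mathcal V$ is analytic, and $\Pi u$ agrees almost everywhere with an analytic function.

If $v\perp\mathcal V(\xi)$, the function $t\mapsto v\cdot H_tu(\xi)$ lies in the span of $1,t,\dots,t^J,t^{\beta+J+1}$. On this finite-dimensional space, the limit at $0$ is a fixed linear combination of the values at finitely many times $\tau_i\in(0,1)$. Thus
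$$(1-\Pi)u=(1-\Pi)\sum_ia_iH_{\tau_i}u\quad\text{almost everywhere},$$
and $u$ is analytic on $O$.

It follows that $X$ is smooth on $O\times[0,1)$ and vanishes at $t=0$. So the left side of (5) is smooth on $O\times[0,1)$. Apply $t^{N-\beta}(\partial_t-\Delta)^N$ and let $t\to0$. We obtain $\beta(\beta-1)\cdots(\beta-N+1)\,c=0$ on $O$. Hence $c=0$.

*Step 3.* By (6), $f_t=u\cdot\Delta^{J+1}H_tu$ is now polycaloric. Let $\phi$ be a Schwartz function with spectrum in $\{|\omega|\le\rho\}$. The formula
$$\Theta(\psi)=\int\phi\,u\cdot\psi(-\Delta)u$$
defines a tempered distribution in a real variable $\lambda$, supported in $[0,\infty)$. The function $t\mapsto\int\phi f_t$ is the Laplace transform of $(-\lambda)^{J+1}\Theta$.

On the other hand, $e^{t|\omega|^2}\widehat{f_t}$ is a polynomial in $t$ whose coefficients are distributions. So on $(0,1)$ the same function equals $\sum_it^i\langle T_i,e^{-t|\omega|^2}\rangle$, with $T_i$ supported in $\{|\omega|\le\rho\}$. This is the Laplace transform of a distribution supported in $[0,\rho^2]$. By uniqueness, $\Theta$ vanishes on $(\rho^2,\infty)$.

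*Step 4.* For real radial $\psi\in C_c^\infty(\mathbb R^m\setminus\{0\})$, write $\psi(D)$ for the Fourier multiplier. There is an integer $M\ge0$ such that, for all such $\psi$,
$$\int_{B_R}|\psi(D)u|^2=O(R^M)\qquad(R\to\infty). \tag{7}$$
We show that $M$ can be replaced by $M-1$.

Fix a nonnegative Schwartz function $\phi$ with compact spectrum and $\phi\ge1$ on $B_1$. Put $\phi_R=\phi(\cdot/R)$. Let $v=\tilde\psi(D)u$, where $\tilde\psi$ is of the same type as $\psi$ and equals $1$ near its support. For large $R$, Step 3 and the location of the spectra give
$$0=\int\phi_R\,u\cdot\psi(D)^2u=\int\psi(D)(\phi_Rv)\cdot\psi(D)v .$$
For every $L$, the commutator of $\psi(D)$ with $\phi_R$ has kernel bounded by
$$C_LR^{-1}(1+|\xi|/R)^{-L}(1+|\xi-y|)^{-L}.$$
Consequently, by (7) for $\psi$ and $\tilde\psi$,
$$\int\phi_R|\psi(D)u|^2\le\frac CR\int(1+|\xi|/R)^{-L}\big(|v|^2+|\psi(D)u|^2\big)=O(R^{M-1}).$$
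After finitely many repetitions the exponent is negative, so $\psi(D)u=0$. The spectrum of $u$ is therefore contained in $\{0\}$, and $u$ is a polynomial. □

### 4.2. Reduction to compact sets

From now on $\mu$ may be any finite measure. We write $y=(y',y'')\in\mathbb R^m\times\mathbb R^{d-m}$. Call a pair of compact sets $F\subset E$ *good* if the following conditions hold after a rotation.

- **(G1)** $E$ lies in the graph $\Gamma$ of a $C^1$ map on $\mathbb R^m$ with gradient at most $1/10$. Moreover $\mu|_E=\ell\,\mathcal H^m|_E$, where $\ell$ is continuous and positive, and $\max_E\ell\le2\min_E\ell$.
- **(G2)** Let $T_x$ be the affine tangent plane of $\Gamma$ at $x$. Uniformly for $x\in F$, as $s\to0$,
$$\mathcal H^m(\Gamma\cap B_s(x)\setminus E)+\mu(B_s(x)\setminus E)=o(s^m),\qquad\sup_{y\in S\cap B_s(x)}\operatorname{dist}(y,T_x)=o(s).$$
- **(G3)** $S$ is compact, and $\operatorname{dist}(y,T_x)\le|y-x|/2$ for all $x\in F$ and $y\in S$.

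Consider a subset of positive measure of the set $A$ in Theorem 3.1 or 3.2. By Theorem 2.1 and the theorems of Lusin and Egorov, it contains a compact set $E$ of positive measure that satisfies (G1) and on which (2) is uniform. Uniformity can be arranged for countably many orders at once. For Theorem 3.2 we can also arrange the following.

- **(G4)** On $E$, the functions $\alpha(y)$ and $C_y$ are continuous, $\alpha(y)$ lies in a compact interval containing no even integer, and (3) holds uniformly.

The density theorem, thinness and Egorov's theorem then give $F\subset E$ of positive measure satisfying (G2). Finally, restrict $\mu$, $E$, $F$ to closed balls of radii $3\rho$, $2\rho$, $\rho$ about a point of the support of $\mu|_F$. For small $\rho$ this gives (G3) and preserves the other properties.

Let $U(z,t)=\int g_t(z-y)\,d\mu(y)$ for $z\in\mathbb R^d$. Integration over balls gives
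$$U(y,t)=\int_0^\infty\varphi_\delta(y)\,K(\delta/\sqrt t)\,\frac{d\delta}\delta,$$
where $K(v)$ is the multiple of $v^{m+2}e^{-v^2/4}$ with $\int K(v)\,dv/v=1$. This transform sends $\delta^a$ to a positive multiple of $t^{a/2}$. The bound on $r(y,\delta)$ extends to all $\delta>0$. Hence, uniformly for $y\in E$,
$$U(y,t)=\ell(y)+\sum_{0<2i<\alpha}\tilde c_i(y)t^i+O(t^{\alpha/2}),\qquad|\partial_t^iU(y,t)|\le C_it^{\alpha/2-i}\quad(i>\alpha/2). \tag{8}$$
Under (G4), for $i>\max\alpha/2$ we have, uniformly as $t\to0$,
$$\partial_t^iU(y,t)=(\kappa_i(y)+o(1))\,t^{\alpha(y)/2-i}, \tag{9}$$
where $\kappa_i$ is continuous and does not vanish.

For $x\in F$, use coordinates centred at $x$ in which $T_x=\mathbb R^m$, and define
$$e_k(x,s)^2=\inf_{\deg P\le k}\ s^{-m-2}\int_{B_s}|y''-P(y')|^2\,d\mu(y).$$
By (G2), $e_k(x,s)\to0$ uniformly. For polynomials of bounded degree and small $s$, (G1) and (G2) give
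$$\sup_{|y'-x'|\le s}|P(y')|^2\le Cs^{-m}\int_{E\cap B_s(x)}|P(y')|^2\,d\mu, \tag{10}$$
both in these coordinates and in those of (G1).

### 4.3. The blow-up

In the next lemma $\eta_1>0$ is a sufficiently small constant depending only on $m$.

**Lemma 4.3.** Let $F\subset E$ be a good pair, with (2) uniform on $E$. Let $k$ be an integer, $0<\gamma<k$, $x_j\in F$, $s_j\to0$ and $\varepsilon_j\to0$, with
$$\varepsilon_j\ge s_j^\gamma,\qquad e_k(x_j,Rs_j)\le2R^\gamma\varepsilon_j\quad(R\ge1). \tag{11}$$
If $k\ge2$, assume also that for some $\gamma_0>0$,
$$\int_{B_s(x)}\operatorname{dist}(y,T_x)^2\,d\mu\le Cs^{m+2+2\gamma_0}\qquad(x\in F,\ s>0). \tag{12}$$
Put $d_j(y)=s_j^{\alpha(y)}/\varepsilon_j^2$, and assume one of the following.

- **(I)** $\alpha$ is constant and $d_j\to0$.
- **(II)** (G4) holds, $x_j=x_0$ for all $j$, and for all $R\ge1$,
$$\mu\{y\in E\cap B_{Rs_j}(x_0):d_j(y)>4R^{2\gamma}\}\le\eta_1\ell(x_0)(Rs_j)^m.$$

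Then, along a subsequence,
$$e_k(x_j,s_j)=o(\varepsilon_j),\qquad\mu\{y\in E\cap B_{s_j}(x_j):d_j(y)>1/2\}=o(s_j^m).$$

*Proof of Lemma 4.3.* Constants below do not depend on $j$.

*Step 1: rescaling.* Use the coordinates attached to $x_j$, dilate by $1/s_j$, and divide the measure by $\ell(x_j)s_j^m$. Call the results $\mu_j$, $E_j$, $U_j$. The measures $\mu_j$ converge to Lebesgue measure on $\mathbb R^m$. For each $R$,
$$\mu_j(B_R\setminus E_j)\to0,\qquad\sup\{|y''|:y\in\operatorname{supp}\mu_j\cap B_R\}\to0. \tag{13}$$
Also $\mu_j(B_R)\le CR^m$ for $R\ge1$, and $|y|\le2(1+|y'|)$ on the support.

Let $P_j$ be the best polynomial of degree at most $k$ for the unit ball, and put
$$w_j(y)=\frac{y''-P_j(y')}{\varepsilon_j}.$$
By (10) and (11), the best polynomial for $B_R$ differs from $P_j$ by a polynomial with coefficients $O(\varepsilon_jR^{m/2+1+\gamma})$. Hence, for some $M\ge2\gamma$,
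$$\int_{B_R}|w_j|^2\,d\mu_j\le CR^M\qquad(R\ge1). \tag{14}$$

Write $\|P_j\|$ for the largest coefficient in absolute value. If $k\ge2$, then (10) and (12) give $\|P_j\|\le Cs_j^{\gamma_0}$. If $k=1$, then $\|P_j\|\to0$, and a rigid motion tending to the identity makes $P_j=0$. This motion multiplies $w_j$ by a matrix tending to the identity and preserves the properties above. In both cases we can fix $N$ such that
$$\|P_j\|^N=o(\varepsilon_j^2). \tag{15}$$

*Step 2: expansion.* We drop the index $j$ where no confusion can arise. The symbol $O^*(a)$ denotes a function such that it, and each of its $t$-derivatives, is bounded by $Ca(1+|\xi|)^Ct^{-C}$ for $t\le1$. Let
$$\Psi(v)=e^{-|v|^2/4t},\qquad\Psi_N(v)=\sum_{i\le N}\frac1{i!}\Big(-\frac{|v|^2}{4t}\Big)^i.$$
For $x\in\mathbb R^d$ put $\xi=x'$ and $q=P(\xi)-P(y')$. Then
$$U_j(x,t)=\int g_t(\xi-y')\,\Psi\big(q+\varepsilon(w(x)-w(y))\big)\,d\mu_j(y).$$
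Define three functions of $(\xi,t)$:
$$Y_0=\int g_t(\xi-y')\Psi_N(q)\,d\mu_j,\qquad Z=\int g_t(\xi-y')\nabla\Psi_N(q)\,d\mu_j,$$
$$Y=Y_0-\varepsilon\int g_t(\xi-y')\nabla\Psi_N(q)\cdot w(y)\,d\mu_j.$$
Taylor's formula gives
$$\Psi(q+a)=\Psi(q)+\nabla\Psi(q)\cdot a-\frac{|a|^2}{4t}+O\big(t^{-C}|a|^2\min(1,|q|+|a|)\big),$$
and the same holds after differentiation in $t$. Replacing $\Psi$ by $\Psi_N$ in the first two terms changes the integral by $O^*(\|P\|^N(1+|w(x)|))$. Using (14) and (15), we obtain
$$U_j(x,t)=Y+\varepsilon\,w(x)\cdot Z+\varepsilon^2Q(x,t),\qquad Q=O^*(1+|w(x)|^2). \tag{16}$$
Moreover,
$$Q(x,t)=-\frac1{4t}\int g_t(\xi-y')|w(x)-w(y)|^2\,d\mu_j(y)+o(1). \tag{17}$$
This holds with all $t$-derivatives, uniformly when $\xi$, $w(x)$ and $1/t$ are bounded. Indeed, by (13) the factor $\min(1,|q|+|a|)$ tends to zero uniformly on bounded parts of the support, and (14) controls the Gaussian tails. This is the essential use of thinness.

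*Step 3: the linear terms are polycaloric.* Let $\mathfrak A$ be the algebra of differential operators in $\xi$ whose coefficients are polynomials in $(\xi,t)$. By the Hermite expansion, a monomial of degree $n$ in $z=\xi-y'$, multiplied by $g_t(z)$, equals $t^{\lceil n/2\rceil}$ times an element of $\mathfrak A$ applied to $g_t(z)$.

Now $q$ is a polynomial in $(\xi,z)$ that vanishes at $z=0$. In $\Psi_N(q)$ and $\nabla\Psi_N(q)$, each factor $t^{-i}$ therefore comes with monomials of degree at least $2i-1$ in $z$. No negative power of $t$ remains. Put
$$p=\int g_t(\xi-y')\,d\mu_j,\qquad p_w=\int g_t(\xi-y')w(y)\,d\mu_j.$$
These functions solve the heat equation, and
$$Y_0=(1+\mathcal D)p,\qquad Z=\mathcal D'p,\qquad Y=Y_0-\varepsilon\,\mathcal D'\cdot p_w.$$
Here $\mathcal D$ and the components of $\mathcal D'$ belong to $\mathfrak A$. They have bounded order and degree, and their coefficients are $O(\|P\|)$. In particular $Y_0$, $Y$, $Z$ are polycaloric of bounded order, and they are $O^*(1)$.

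*Step 4: bounds.* Let $G$ consist of all $\xi$ with $|\xi|\ge s_j^{-1/2}$, together with the projections $\xi=x'$ of the points $x\in E_j$ such that
$$|w(x)|^2+d_j(x)\le C_1(1+|\xi|)^M.$$
For $1\le R\le s_j^{-1/2}$, (G2) shows that the projection of $E_j$ misses only $o(R^m)$ of $B_R$, uniformly in $R$. Among the points with $2^i\le1+|\xi|<2^{i+1}$, the displayed inequality discards a set whose projection has measure at most $C/C_1+C_m\eta_12^{im}$. This follows from (14), Chebyshev's inequality and (I) or (II). So $G$ satisfies the hypothesis of Lemma 4.1 when $\eta_1$ is small and $C_1$, $j$ are large.

Fix an integer $J_0>\max\alpha/2$. By (8),
$$|\partial_t^iU_j(x,t)|\le C_i\varepsilon^2d_j(x)t^{-i}\qquad(x\in E_j,\ i\ge J_0,\ t\le1). \tag{18}$$
Since $U_j-Y_0=O^*(\varepsilon(1+|w(x)|^2))$, we get $\varepsilon^{-1}\partial_t^{J_0}Y_0=O^*(1)$ on $G$. On the part $|\xi|\ge s_j^{-1/2}$ this holds simply because $1/\varepsilon\le|\xi|^{2\gamma}$. By Lemma 4.1, $\partial_t^{J_0}Y_0$ and its derivatives are bounded everywhere by $\varepsilon e^{C\Omega}$.

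Next we have the identity
$$Z=\mathcal D'\sum_{i<N}(-\mathcal D)^iY_0+\mathcal D'(-\mathcal D)^Np.$$
The operator acting on $Y_0$ has bounded degree in $t$ and coefficients $O(\|P\|)$. Choose $J$, independent of $j$, larger than $J_0$ plus this degree. Then, by (15),
$$|\partial_t^JZ|\le o(\varepsilon)\,e^{C\Omega}. \tag{19}$$
Now (16), (18) and (19) bound $\varepsilon^{-2}\partial_t^JY$ by $e^{C\Omega}$ on $G\times(0,1]$. Apply Lemma 4.1 again. Along a subsequence, $\varepsilon^{-2}\partial_t^JY$ converges locally uniformly on $\mathbb R^m\times(0,1]$, with its derivatives, to a polycaloric function $W$.

*Step 5: the limit.* By (14), along a further subsequence the images of $\mu_j$ under $y\mapsto(y',w_j(y))$ converge to a measure $\pi$ whose first marginal is Lebesgue measure. Let $u(\xi)$ and $h(\xi)$ be the conditional means of $w$ and $|w|^2$ under $\pi$. We may also assume that the projections of $|w_j|^2\mu_j$ converge to a measure $\sigma\ge h\,d\xi$ of polynomial growth.

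By (16), (17) and (19), uniformly for bounded $x'$, $w_j(x)$ and $1/t$,
$$\varepsilon_j^{-2}\partial_t^JU_j(x,t)=\Xi(x',w_j(x),t)+o(1), \tag{20}$$
where
$$\Xi(\xi,w,t)=W(\xi,t)-\partial_t^J\left(\frac{H_t\sigma(\xi)-2w\cdot H_tu(\xi)+|w|^2}{4t}\right).$$
By (13), every point of the support of $\pi$ is a limit of points $(x',w_j(x))$ with $x\in E_j$.

In case (I), (18) then gives $\Xi=0$ on this support, and we set $\beta=-1/2$. In case (II), (9) shows that the left side of (20) equals $(\kappa+o(1))\,d_j(x)\,t^\beta$ for $x\in E_j$, with $\kappa\ne0$ and $\beta=\alpha(x_0)/2-J$. In both cases,
$$\Xi(\xi,w,t)=t^\beta\,\Xi(\xi,w,1)\quad\text{on the support of }\pi.$$

Averaging over $w$ given $\xi$ yields an equation of the form (5). By Lemma 4.2, $u$ is a polynomial and $\sigma=h\,d\xi=|u|^2d\xi$. Thus $w=u(\xi)$ for $\pi$-almost every $(\xi,w)$, and $c=0$ means that $\Xi=0$ $\pi$-almost everywhere. In case (II), (20) now shows that $d_j\to0$ in $\mu_j$-measure on $E_j\cap B_1$. In case (I) this was assumed.

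The equality $\sigma=|u|^2d\xi$ also gives
$$\int_{B_R}|w_j(y)-u(y')|^2\,d\mu_j\to0\qquad\text{for every }R.$$
This is unaffected by undoing the rigid motion of Step 1. Passing to the limit in (11), we find
$$\inf_{\deg P\le k}\int_{B_R}|u-P|^2\le CR^{m+2+2\gamma}.$$
Since $\gamma<k$, the degree of $u$ is at most $k$. The competitor $P_j+\varepsilon_ju$ then shows that $e_k(x_j,s_j)=o(\varepsilon_j)$. □

### 4.4. Proofs of the theorems

We recall the argument of Campanato [5] in the form that we need.

**Lemma 4.4.** Let $F\subset E$ be a good pair, $f$ a continuous function on $E$, and $a>0$ a non-integer. Use the coordinates of (G1). Suppose that for all $x\in F$ and all small $s$ there is a polynomial $P$ of bounded degree with
$$\int_{E\cap B_s(x)}|f(y)-P(y')|^2\,d\mu\le Cs^{m+2a}.$$
Then $P$ can be taken to be a polynomial $P_x$ independent of $s$, of degree less than $a$ and with bounded coefficients. Moreover $f$ agrees on $F$ with a $C^a$ function of $y'$. If the hypothesis holds for arbitrarily large $a$, this function can be taken $C^\infty$.

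*Proof of Lemma 4.4.* By (10), the Taylor coefficients of order $i$ at $x'$ of the polynomials for $s$ and $s/2$ differ by $O(s^{a-i})$. Those with $i<a$ converge at this rate. Those with $i>a$ are $O(s^{a-i})$ and can be dropped. This defines $P_x$ uniquely, and $P_x(x')=f(x)$.

Comparing $P_x$ and $P_{\tilde x}$ on a ball of radius $|x-\tilde x|$, we see that their derivatives of order $i$ at $x'$ differ by $O(|x-\tilde x|^{a-i})$. Whitney's extension theorem [17, Chapter VI] applies. By uniqueness, the jets obtained for different $a$ are compatible, so its $C^\infty$ version [19] gives the last assertion. □

The construction of $P_x$ works equally in the coordinates attached to $x$, and with integrals over all of $B_s(x)$ when $f(y)=y''$.

*Proof of Theorem 3.1.* By exhaustion it is enough to treat the set $F$ of a good pair. Let $\gamma=\alpha/2$ and $k=\lfloor\gamma\rfloor+1$. We claim that
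$$e_k(x,s)\le Cs^\gamma\qquad(x\in F,\ s>0). \tag{21}$$
Assume first that either $k=1$ or (12) holds. The quantity
$$\Lambda(s)=\sup\{e_k(x,\rho)/\rho^\gamma:x\in F,\ \rho\ge s\}$$
is finite for $s>0$. If it is unbounded, there are $x_j\in F$ and $s_j\to0$ such that $\varepsilon_j=e_k(x_j,s_j)$ satisfies
$$\varepsilon_j/s_j^\gamma\ge\Lambda(s_j)/2\to\infty.$$
Then (11) and (I) hold, and Lemma 4.3 gives $\varepsilon_j=o(\varepsilon_j)$, a contradiction.

Apply this first to the expansion of order $2\gamma_0=\min(\alpha,1)$, for which $k=1$. The construction in Lemma 4.4 gives an affine function independent of $s$, and this function is zero by (G2). So (12) holds, and (21) follows in general.

The same construction now gives a polynomial graph over $T_x$, with bounded coefficients, that approximates $\mu$ in $B_s(x)$ with root mean square error $O(s^{1+\gamma})$. In the coordinates of (G1) it is, near $x$, the graph of a function with uniformly bounded derivatives. Its Taylor polynomial $P_x$ of degree $k$ satisfies
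$$\int_{B_s(x)}|y''-P_x(y')|^2\,d\mu\le Cs^{m+2+2\gamma} \tag{22}$$
for small $s$. By Lemma 4.4, $F$ lies in a $C^{1+\gamma}$ graph.

It remains to treat the density. By (8) there are finitely many constants $a_1,a_2,\dots$ such that $\ell_s(z)=\sum_ia_iU(z,is)$ satisfies
$$\ell(y)=\ell_s(y)+O(s^\gamma)\qquad(y\in E).$$
On $B_{Cs}(x)$, the derivatives of order $n$ of $\ell_s$ are $O(s^{-n/2})$. So $\ell_s$ is within $O(s^\gamma)$ of its Taylor polynomial of degree $\lceil\alpha\rceil$ on this ball. Replacing $y''$ by $P_x(y')$ costs $O(s^{1/2+\gamma})$ in root mean square, by (22). Hence Lemma 4.4 applies to $f=\ell$ with $a=\gamma$.

If there are expansions of all orders, one good pair serves for all odd $\alpha$. The last assertion of Lemma 4.4 completes the proof. □

*Proof of Theorem 3.2.* Suppose that $\mu(A)>0$. Take a good pair satisfying (G4) and a point $x_0\in F$. The expansion of order $\min_E\alpha$ is uniform on $E$, so the preceding proof gives (12).

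Choose $\gamma>\max_E\alpha/2$ and an integer $k>\gamma$. Let $D(s)$ be the least $a\ge0$ such that
$$\mu\{y\in E\cap B_s(x_0):s^{\alpha(y)}>a\}\le\eta_1\ell(x_0)s^m.$$
Taking $\eta_1<V_m$, we have $s^{\max\alpha}\le D(s)\le s^{\min\alpha}$ for small $s$. Also $D(s)=0$ for large $s$. Put
$$\varepsilon(s)=\max\big(e_k(x_0,s),\,D(s)^{1/2}\big).$$
As $s\to0$ we have $\varepsilon(s)\to0$ and $\varepsilon(s)/s^\gamma\to\infty$, while this ratio is bounded when $s$ stays away from $0$. So there are $s_j\to0$ with $\varepsilon(Rs_j)\le2R^\gamma\varepsilon(s_j)$ for all $R\ge1$.

Set $\varepsilon_j=\varepsilon(s_j)$. Then (11) holds. So does (II), because $s_j^{\alpha(y)}\le(Rs_j)^{\alpha(y)}$ and $D(Rs_j)\le4R^{2\gamma}\varepsilon_j^2$. Lemma 4.3 gives $e_k(x_0,s_j)\le\varepsilon_j/2$ and $D(s_j)\le\varepsilon_j^2/2$ for some $j$. This contradicts the definition of $\varepsilon_j$. □

*Proof of Theorem 3.3.* The uniform expansion implies the hypothesis of Theorem 2.2. By (8), $\ell$ is continuous on $S$. Near a point outside the exceptional set, $S$ is a $C^1$ graph and $\mu=\ell\,\mathcal H^m|_S$. After restricting $\mu$ to a small ball about this point, the intersections of $S$ with two smaller concentric closed balls form a good pair. The proof of Theorem 3.1 gives the stated regularity on the smaller set, which is a neighbourhood of the point in $S$. The converse in the last assertion was noted in Section 2. □

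## 5. EXAMPLES

### 5.1. An example with index four

Let $m=1$, $d=3$. On a short arc of a helix with curvature $\kappa>0$ and torsion $\tau\ne0$, take a density proportional to $\cos(\kappa\theta/2)$, where $\theta$ is arc length. An arc of length $L$ has chord $\delta$ given by
$$\delta^2=\frac4{\kappa^2}\sin^2\frac{\kappa L}2+\frac{\kappa^2\tau^2}{360}L^6+O(L^8).$$
At interior points $\mu(B_\delta(x))=(4/\kappa)\,\ell(x)\sin(\kappa L/2)$, so
$$\varphi_\delta(x)=\ell(x)\Big(1-\frac{\kappa^2\tau^2}{720}\,\delta^4+O(\delta^6)\Big).$$
Thus $2$ is not the only value that occurs in Theorem 3.2.

### 5.2. Without thinness, every index occurs

Let $m<d$ and $\alpha>0$. Restrict the measure
$$\mathcal H^m|_{\mathbb R^m}+|y''|^{\alpha-(d-m)}\,dy$$
to the unit ball and normalize it. At each point of $\mathbb R^m$ inside the ball, $\varphi_\delta=\ell+C\delta^\alpha$ for small $\delta$, with $\ell,C>0$. These points form a set of positive probability.

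### 5.3. Without thinness, expansions of all orders do not give smoothness

**Proposition 5.1.** Let $m=1$, $d=3$. There are a probability measure $\mu$ and a compact set $K$ with $\mu(K)>0$ such that $\mu$ has even expansions of all orders at every point of $K$, while $\mu(K\cap M)=0$ for every curve $M$ of class $C^a$ with $a>3$.

*Proof of Proposition 5.1.* We add oscillations to a line and hide them by a bounded background density.

Let $\theta_k$, $k\ge1$, be smooth and $1$-periodic, with $|\theta_k|\le1$ and $\theta_k(\xi)=\operatorname{sign}\sin2\pi\xi$ when $\operatorname{dist}(\xi,\frac12\mathbb Z)\ge4^{-k-1}$. For rapidly increasing integers $\lambda_k$ put
$$h_k=\lambda_k^{-1-1/k},\qquad a_k=h_k^{3+1/k},\qquad u_k(\xi)=\sum_{i\le k}a_i\theta_i(\lambda_i\xi).$$
We may assume that $|u_k'|\le1/10$ and $a_k\le a_{k-1}/k$. Let $\nu_k$ be the image of Lebesgue measure under $z_k(\xi)=(\xi,u_k(\xi),0)$. The compact set
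$$I=\{\xi\in[0,1]:\operatorname{dist}(\lambda_k\xi,\tfrac12\mathbb Z)\ge2\cdot4^{-k-1}\text{ for all }k\}$$
has measure at least $1/3$.

Let $\chi$ be a smooth radial function with compact support, equal to $1$ near $0$. Let $\mathcal M_k$ and $\mathcal N_k$ be the Fourier multipliers on $\mathbb R^3$ with symbols $\chi(h_k\omega)$ and $\chi(h_k\omega)/\cos(a_k\omega_2)$. Define
$$b_0=1,\qquad b_k=b_{k-1}+\mathcal N_k\nu_{k-1}-\mathcal M_k\nu_k,\qquad\mu_k=\nu_k+b_k\,dy.$$
Each $b_k$ is smooth with bounded derivatives. The kernels are Schwartz functions at scale $h_k$, so $\|b_k-b_{k-1}\|_\infty\le Ca_k/h_k^3$. For $\lambda_k$ large, $b_k$ therefore converges uniformly to a function $b$ with values in $[1/2,3/2]$.

For a function $\Phi$ on $(0,1]$, let $\|\Phi\|_k$ be the least $C$ for which there is an even polynomial of degree less than $2k$, with coefficients bounded by $C$, that approximates $\Phi$ within $C\delta^{2k}$. For $\xi\in I$ put
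$$\Phi_k(\delta)=\frac{\mu_k(B_\delta(z_k(\xi)))}{2\delta}.$$
By smoothness, $\Phi_k$ has even expansions of all orders. We claim that, with the earlier choices fixed,
$$\sup_{\xi\in I}\|\Phi_k-\Phi_{k-1}\|_k\to0\qquad\text{as }\lambda_k\to\infty. \tag{23}$$

There is $\rho\in(0,1)$, depending only on the earlier choices, such that $u_{k-1}$ is constant within distance $3\rho$ of each $\xi\in I$. On $[\rho,1]$ the difference $\Phi_k-\Phi_{k-1}$ tends to zero uniformly, so it suffices to consider $\delta\le\rho$.

Let $z=z_k(\xi)$. Let $L$ and $L^-$ be length measure on the lines parallel to the first axis through $z$ and through $z_{k-1}(\xi)=z\pm(0,a_k,0)$. Then
$$\mu_k=(L+b_{k-1})+(\mathcal N_kL^--\mathcal M_kL)+\mathcal N_k(\nu_{k-1}-L^-)+(1-\mathcal M_k)(\nu_k-L).$$
We examine the four terms. A density that is small in $C^{2k}(B_\rho(z))$ makes a small contribution to (23), by Taylor's formula.

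- The first term reproduces $\Phi_{k-1}$, except that $b_{k-1}$ is translated by $a_k$. This change tends to zero in $C^{2k}$.
- With origin at $z$, the second term is obtained from $L$ by the multiplier $\pm i\chi(h_k\omega)\tan(a_k\omega_2)$. It is odd in $y_2$, so it gives no mass to balls centred at $z$.
- The third term comes from a measure supported outside $B_{3\rho}(z)$. It tends to zero in $C^{2k}(B_\rho(z))$.
- In the fourth term, split $\nu_k-L$ by a smooth radial cutoff equal to $1$ on $B_{2\rho}(z)$ and supported in $B_{3\rho}(z)$. The outer part is treated like the third term. Since $\mathcal M_k$ is radial, the inner part can be replaced by its average $f$ over rotations about $z$ without changing the masses of the balls.

The average $f$ vanishes within distance $4^{-k-1}/\lambda_k$ of $z$. Beyond this distance, the distance to $z$ along the curve has first derivative of modulus at least $1/2$ and $n$th derivative $O(\lambda_k^{n-1})$. So $f$ is a smooth function with $\|f\|_{C^n}=O(\lambda_k^{n+2})$. As $\chi=1$ near $0$, for every $n$,
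$$\|(1-\mathcal M_k)f\|_{C^{2k}}=O(h_k^n\lambda_k^{2k+n+2})=O(\lambda_k^{2k+2-n/k}).$$
Taking $n$ large proves (23).

Choose $\lambda_k\ge4/\rho$ so large that the left side of (23) is at most $2^{-k}$. Let $u=\lim u_k$, $\mu=\lim\mu_k$ and $K=\{(\xi,u(\xi),0):\xi\in I\}$. Since $\|\cdot\|_n\le k\|\cdot\|_k$ for $1\le n\le k$, the sequence $(\Phi_k)$ converges in every norm $\|\cdot\|_n$. Its pointwise limit is $\varphi_\delta$ at the corresponding point of $K$. Hence $\mu$ has even expansions of all orders on $K$, with $\ell=1$. Restrict $\mu$ to a large ball and normalize it.

Finally, suppose that a $C^a$ curve, $3<a<4$, meets $K$ in a set of positive measure. Near a density point of the intersection the curve is a graph over the first axis. So $u$ agrees with a $C^a$ function on a set $I'\subset I$ of positive measure. Consider the interval of length $4/\lambda_k$ centred at a density point of $I'$. On its intersection with $I'$, the function $u$ equals a cubic polynomial up to $O(\lambda_k^{-a})=o(a_k)$. On the same set,
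$$u(\xi)=\text{constant}+a_k\operatorname{sign}\sin2\pi\lambda_k\xi+o(a_k).$$
For large $k$, every half period in the interval meets $I'$. Hence a cubic polynomial changes sign more than three times, which is impossible. □
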